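# Early stopping below the Wasserstein threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) can be halted as soon as the gradient of a validation function is small. This rule is known to terminate when its tolerance exceeds a multiple of the Wasserstein distance between the training and validation sets. We determine what happens at smaller tolerances. If the validation function is bounded, the exact threshold for termination is set by the mean distance from a validation point to its nearest training point, which can be much smaller, or zero. The Wasserstein distance instead marks a change in run-time. For step-size $\eta$, the worst-case expected stopping time is of order $1/\eta$ above it, of order $1/\eta^2$ at it, and exponential in $1/\eta$ below it. For every pair of datasets, we identify the worst exponent over smooth losses through a problem that trades transport cost against relative entropy. In decentralized SGD the exponent is multiplied by the number of workers. Termination below the Wasserstein threshold can fail under variance reduction, reshuffling or polynomially decaying step-sizes, and for losses bounded only from below.

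## 1 INTRODUCTION

Suppose that SGD is run on a smooth, possibly nonconvex training function $f_T$, and is halted when a periodic test on a validation function $f_V$ finds

$$\|\nabla f_V(x_t)\|^2\le\epsilon. \tag{1}$$

Flynn et al. (2020) bounded the expected duration of this procedure. They assume that the gradient of the loss is $G$-Lipschitz in the data, and they require $\epsilon>2W^2$, where $W$ is $G$ times the Wasserstein distance between the two datasets.

A user rarely knows $W$, so we ask: **does the algorithm still stop if the tolerance is set too low, and how long does it take?**

One might expect that it need not stop, since the validation gradient can have norm $W$ at a stationary point of $f_T$. However, SGD occasionally draws a long run of training points that resembles the validation set more than the training set does, and the test has to succeed only once. We show that this effect determines the worst-case run-time.

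Let $C\le W$ be $G$ times the mean distance from a validation point to its nearest training point. For validation functions whose range has length at most $B$, the answer is as follows.

| Tolerance | Worst-case expected stopping time as $\eta\to0$ |
|---|---|
| $\sqrt\epsilon>W$ | order $1/\eta$ |
| $\sqrt\epsilon=W>C$ | order $1/\eta^2$ |
| $C<\sqrt\epsilon<W$ | $\exp\big(\theta_*B/(\eta\sqrt\epsilon)\big)$, on the logarithmic scale |
| $\sqrt\epsilon\le C$ | infinite |

The constant $\theta_*$ is given in Definition 3. The exponent is exact over all smooth losses, and is accurate to a factor $1-\mathcal O(1/(LB))$ when the smoothness constant $L$ is prescribed.

**Main contributions.**

- We establish the four regimes for all finite datasets (Theorem 8), using non-asymptotic bounds that allow biased updates (Propositions 6 and 7).
- We show that nearest-neighbor sampling gives a polynomial run-time whenever $\sqrt\epsilon>C$ (Corollary 9). Under uniform sampling, the critical decay rate for the step-size is $1/\log t$ (Corollary 10).
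- We prove that if the loss is only bounded below, the exact threshold is $W$. A run with $\sqrt\epsilon>C$ can then fail to stop, but for small step-sizes only if the validation loss diverges (Proposition 11).
- We obtain the exponent for decentralized SGD (Proposition 12), and the exact threshold for the stochastic variance reduced gradient method (SVRG) and for reshuffling (Proposition 13).

### 1.1 Related work

Our setting is that of Flynn et al. (2020), from whom we also borrow the treatment of decentralized SGD as a biased recursion. Other stopping rules for SGD, with bounds on their expected duration, are studied by Baghal et al. (2020) and Aolaritei and Jordan (2025).

SGD on $f_T$ can be viewed as SGD on $f_V$ with bias at most $W$. The analysis of Ajalloeian and Stich (2020) then bounds the average squared gradient by $W^2+o(1)$, and they show that this floor is attained. The improvement from $2W^2$ to $W^2$ is therefore implicit in their work. Shyam and Bullins (2026) give matching oracle lower bounds for accuracies at least of the order of the bias. Our subject is the first passage to tolerances at or below this floor, which those results do not address.

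Exponential hitting times are familiar from the theory of Freidlin and Wentzell (2012). The closest result for SGD is due to Azizian et al. (2025), who find the exponent of the time needed to approach the global minimum of a given coercive objective, assuming positive definite noise covariance. Here the target is defined by a second function, and the noise may be degenerate, so that reachability is part of the question. We also compute the worst exponent over all losses in terms of the data. Gess and Heydecker (2026) use martingale bounds to study another rare event, large spikes of SGD.

Several tools are classical: exponential drift arguments (Hajek, 1982), the Lundberg inequality (Asmussen and Albrecher, 2010), and the duality between transport–entropy inequalities and exponential moments (Bobkov and Götze, 1999). Nearest-neighbor weights were proposed for covariate shift by Loog (2012). Corollary 10 parallels the cooling criterion of Hajek (1988), and Proposition 11 uses a ratchet in the spirit of Parrondo's games (Harmer and Abbott, 1999).

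## 2 PRELIMINARIES

Write $f(y,x)$ for the loss of a parameter $x\in\mathbb R^d$ on a data point $y\in\mathbb R^q$. The datasets $Y_T$ and $Y_V$ have $n_T$ and $n_V$ points, and may overlap or contain repetitions. Their empirical measures are $\mu_T$ and $\mu_V$. With the notation $\nu(g)=\int g\,d\nu$, we set $f_T(x)=\mu_T(f(\cdot,x))$ and $f_V(x)=\mu_V(f(\cdot,x))$.

**Assumption 1.** The loss is bounded below by a constant $f^*$, and $\nabla_xf(y,x)$ is $L$-Lipschitz in $x$ and $G$-Lipschitz in $y$.

**Assumption 2.** The validation function satisfies $\sup f_V-\inf f_V\le B$.

Assumption 1 collects the conditions on the loss in Flynn et al. (2020). Assumption 2 holds, for instance, for the tanh-parametrized losses that they give as an example.

Throughout, we put
$$a=\sqrt\epsilon>0,\qquad \sigma=G\operatorname{diam}(Y_T\cup Y_V).$$
The test (1) is made every $m$ iterations, so the stopping time is
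$$\tau=\inf\{t\ge1:\ t\equiv1\ (\mathrm{mod}\ m),\ \|\nabla f_V(x_t)\|\le a\}.$$

Let $d_1$ be the 1-Wasserstein distance. For a probability measure $\nu$ on $Y_T$, define
$$w(\nu)=G\,d_1(\nu,\mu_V),\qquad H(\nu)=\mathrm{KL}(\nu\,\|\,\mu_T)\le\log n_T.$$
Integrating the Lipschitz bound against an optimal coupling gives
$$\|\nu(\nabla_xf(\cdot,x))-\nabla f_V(x)\|\le w(\nu)\le\sigma. \tag{2}$$
The two thresholds are
$$W=w(\mu_T),\qquad C=\frac G{n_V}\sum_{y\in Y_V}\operatorname{dist}(y,Y_T).$$
Thus $C/G$ is the one-sided Chamfer distance. Let $\nu_*$ be the image of $\mu_V$ under a map sending each point to a nearest training point. Any transport of $\mu_V$ into $Y_T$ moves each point at least that far, so $C=w(\nu_*)=\min_\nu w(\nu)\le W$.

**Definition 3.** For $C<a<W$, let
$$\theta_*=\inf_{\nu:\ w(\nu)<a}\ \frac{H(\nu)}{a-w(\nu)}.$$

This constant has a dual description. A *potential at level $b$* is a $G$-Lipschitz function $g:\mathbb R^q\to[b-\sigma,b+\sigma]$ with $\mu_V(g)=b$. Every $G$-Lipschitz function on $Y_T\cup Y_V$ with this mean extends to a potential, by Lipschitz extension and clipping. Kantorovich–Rubinstein duality (Villani, 2009) therefore reads
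$$\min_g\nu(g)=b-w(\nu), \tag{3}$$
where $g$ ranges over potentials at level $b$. We call $g$ *optimal* if $\mu_T(g)=b-W$.

**Lemma 4.** *Let $C<a<W$. A number $\theta>0$ satisfies $\theta<\theta_*$ if and only if $\mu_T(e^{\theta g})<1$ for some potential $g$ at level $a$. The infimum defining $\theta_*$ is attained, and*
$$\frac{8(W-a)}{\sigma^2}\le\theta_*\le\frac{\log n_T}{a-C}.$$

**Example 5.** Take $Y_T=\{0,1\}$, $Y_V=\{1\}$ and $G=1$, so that $W=1/2$ and $C=0$. The guarantee of Flynn et al. requires $\epsilon>1/2$. For $\epsilon=1/9$, Lemma 4 shows that $\theta_*$ is the positive root of $e^{\theta/3}+e^{-2\theta/3}=2$. Hence $\theta_*=3\log\frac{1+\sqrt5}2$, and the third row of the table becomes $\big(\frac{1+\sqrt5}2\big)^{9B/\eta}$.

Complete proofs of all results are in the appendix.

## 3 BIASED SGD

We study the recursion
$$x_{t+1}=x_t-\eta_t\Big(\frac1M\sum_{i=1}^M\nabla_xf(y_t^i,x_t)+\Delta_t\Big),\qquad\|\Delta_t\|\le\beta. \tag{4}$$
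The initial point and the positive step-sizes are deterministic. The samples $y_t^i$ are independent, with law $\mu_T$ unless stated otherwise. The samples up to time $t$ generate $\mathcal F_t$, and $\Delta_t$ is $\mathcal F_t$-measurable. In particular, $x_t$ and $\{\tau>t\}$ are $\mathcal F_{t-1}$-measurable. By *SGD* we mean the case $M=1$, $\Delta_t=0$.

**Proposition 6.** *Let Assumption 1 hold, and let $0<\underline\eta\le\eta_t\le\eta$ for all $t$. Let $\nu$ be a probability measure on $Y_T$ such that*
$$\gamma:=a\big(a-w(\nu)-\beta\big)-2mL\eta(a+\sigma+\beta)^2>0. \tag{5}$$

*(a) If the samples have law $\nu$, then*
$$\mathbb E[\tau]\le1+\frac{f_V(x_1)-\inf f_V}{\underline\eta\gamma}.$$

*(b) If the samples have law $\mu_T$ and Assumption 2 holds, then*
$$\mathbb E[\tau]\le1+\frac{eB}{\underline\eta\gamma}\exp\Big(\frac{MB\,H(\nu)}{\underline\eta\gamma}\Big).$$

*Proof sketch.* Take $M=1$ and a constant step-size. Until the test succeeds, a sample from $\nu$ lowers $f_V$ by at least $\eta\gamma$ on average, which gives (a). Such a descent can last only about $B/(\eta\gamma)$ steps. Samples from $\mu_T$ imitate $\nu$ at a cost of about $e^{-H(\nu)}$ in probability per step, which accounts for the exponent in (b). The full proof uses an exponential submartingale. ∎

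Part (b) uses only the values of $f_V$ along the run. If the iterates are confined to a set, $B$ may be taken as the length of the range of $f_V$ on that set.

The matching examples are one-dimensional. Let $b>a$ and $0\le\beta\le b$, and let $g$ be a potential at level $b$. Put
$$r=\frac{b+\sigma+\beta}L,\qquad\ell=\frac Bb-4r,$$
and suppose that $\ell>0$. For an interval $I$, let $\chi_I(x)=(1-\operatorname{dist}(x,I)/r)_+$. Define a loss by $f(y,0)=0$ and
$$\partial_xf(y,x)=b\,\chi_{[-\ell-r,\,2r]}(x)+(g(y)-b)\,\chi_{[-\ell-r,\,0]}(x). \tag{6}$$
On $[-\ell-r,0]$, the validation slope is $b>a$ and SGD is a random walk with increments $-\eta_tg(y_t)$. When $\mu_T(g)<0$, the walk must cross this interval against its drift in order to stop.

**Proposition 7.** *The loss (6) satisfies Assumptions 1 and 2. Suppose that $\mu_T(e^{\theta(g+\beta)})\le1$ for some $\theta>0$. Start (4) at $x_1=0$, with nonincreasing step-sizes and $\eta_1\le1/L$. Then for every $n$,*
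$$\mathbb P(\tau\le n)\le\sum_{t<n}e^{-M\theta\ell/\eta_t}.$$

Lemma 4 makes these two propositions meet. Fix the datasets and $a,m,L,G,B$. Let $\mathcal T(\eta)$ be the supremum of $\mathbb E[\tau]$ for SGD with constant step-size $\eta$, over all dimensions, initial points, and losses satisfying Assumptions 1 and 2. Write
$$B'=B-\frac{4a(a+\sigma)}L.$$

**Theorem 8.** *Suppose that $B'>0$.*

*(i) If $a>W$, then*
$$\frac{B'}{a(a-W)}\le\liminf_{\eta\to0}\eta\,\mathcal T(\eta)\le\limsup_{\eta\to0}\eta\,\mathcal T(\eta)\le\frac B{a(a-W)}.$$

*(ii) If $a=W>C$, then $\mathcal T(\eta)=\Theta(\eta^{-2})$ as $\eta\to0$.*

*(iii) If $C<a<W$, there is a constant $K$, independent of $\eta$, such that*
$$\frac12\exp\Big(\frac{\theta_*B'}{a\eta}\Big)\le\mathcal T(\eta)\le\frac K\eta\exp\Big(\frac{\theta_*B}{a\eta}\Big).$$
*The lower bound holds for every $\eta\le1/L$, and the upper bound for all sufficiently small $\eta$.*

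*(iv) If $a\le C$, there are an admissible loss and an initial point for which $\tau=\infty$ surely, for every $\eta\le1/L$.*

The examples for (i) and (iii) do not depend on $\eta$, and $B'\to B$ as $L\to\infty$. Taking the supremum over losses with any finite smoothness constant, we obtain in case (iii) the identity
$$\sup_{f,\,x_1}\ \limsup_{\eta\to0}\ \eta\log\mathbb E[\tau]=\frac B{\sqrt\epsilon}\ \min_{\nu:\ w(\nu)<\sqrt\epsilon}\ \frac{\mathrm{KL}(\nu\,\|\,\mu_T)}{\sqrt\epsilon-G\,d_1(\nu,\mu_V)}.$$

Tuning the step-size does not avoid the exponential cost, since the lower bound in (iii) is exponential in $LB$ for every $\eta\le1/L$. Changing the sampling law does avoid it.

**Corollary 9.** *Let Assumption 1 hold and let $a>C$. Run SGD with samples from $\nu_*$ and $\eta=a(a-C)/(4mL(a+\sigma)^2)$. Then*
$$\mathbb E[\tau]\le1+\frac{8mL(a+\sigma)^2(f_V(x_1)-f^*)}{a^2(a-C)^2}.$$
*If $a\le C$, no sampling law on $Y_T$ and no step-size $\eta\le1/L$ guarantee termination.*

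The exponent also governs how quickly the step-size may be reduced.

**Corollary 10.** *Let $C<a<W$ and $B'>0$, and run SGD with $1/L\ge\eta_t\downarrow0$.*

*(a) If $\liminf\eta_t\log t>\theta_*B/a$, then $\mathbb E[\tau]<\infty$ for every loss satisfying Assumptions 1 and 2.*

*(b) If $\limsup\eta_t\log t<\theta_*B'/a$, then $\mathbb P(\tau=\infty)>0$ for some such loss and initial point.*

Every polynomially decaying schedule falls under (b).

## 4 UNBOUNDED LOSSES

Proposition 6(a) gives termination for $a>W$ and small $\eta$ without Assumption 2. Below $W$, that assumption cannot be dropped.

**Proposition 11.** *Consider SGD with constant step-size $\eta$, under Assumption 1 alone.*

*(a) If $a>C$ and $\eta$ is sufficiently small, then almost surely either $\tau<\infty$ or $f_V(x_t)\to\infty$.*

*(b) If $a<W$, there are a loss with $d\le2$ and an initial point, both independent of $\eta$, such that $\mathbb P(\tau=\infty)\to1$ as $\eta\to0$.*

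Under the hypotheses of Flynn et al., the exact threshold is therefore $\epsilon=W^2$, even when $Y_V\subseteq Y_T$. In the example for (b), sampling noise pushes one coordinate uphill through a sequence of one-way gates. Each gate lengthens the interval that the other coordinate must cross, and the probabilities of stopping become summable.

## 5 DECENTRALIZED SGD

Let $A$ be a symmetric stochastic $M\times M$ matrix, and let $J$ be the matrix with all entries $1/M$. Assume that $\rho:=\|A-J\|^2<1$, in the spectral norm. In decentralized SGD, the workers start from a common point and update
$$x_{t+1}^i=\sum_jA_{ij}x_t^j-\eta\nabla_xf(y_t^i,x_t^i),$$
using independent samples from $\mu_T$. The test is applied to the average $\bar x_t$. Define $\mathcal T_A(\eta)$ as the corresponding worst-case expected stopping time.

**Proposition 12.** *Let $B'>0$. Parts (i), (ii) and (iv) of Theorem 8 hold for decentralized SGD. If $C<a<W$, then*
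$$\frac{M\theta_*B'}a\le\liminf_{\eta\to0}\eta\log\mathcal T_A(\eta)\le\limsup_{\eta\to0}\eta\log\mathcal T_A(\eta)\le\frac{M\theta_*B}a.$$

These bounds do not involve the communication graph. At a given small step-size, additional workers delay termination, because they average out the fluctuations that cause it.

## 6 SVRG AND RESHUFFLING

An epoch of SVRG that starts at $x$ takes $m$ steps in the directions
$$\nabla_xf(y_t,x_t)-\nabla_xf(y_t,x)+\nabla f_T(x).$$
An epoch of reshuffled SGD uses each training point once, in any order, so that $m=n_T$. For both methods we use a constant step-size and apply the validation test (1) at the start of each epoch. (The SVRG variant of Flynn et al. tests $f_T$ instead.)

**Proposition 13.** *The following statements hold for both methods.*

*(a) If $a>W$ and Assumption 1 holds, then $\tau=\mathcal O(1/\eta)$ surely as $\eta\to0$.*

*(b) If $a<W$ and $B'>0$, there are a loss satisfying Assumptions 1 and 2 and an initial point for which $\tau=\infty$ surely, for all sufficiently small $\eta$.*

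Between $C$ and $W$, replacing independent sampling by reshuffling can thus turn a terminating procedure into one that runs forever.

## 7 RANDOM DATASETS

The two thresholds can be far apart when both datasets come from the same distribution.

**Proposition 14.** *Let $Y_T$ and $Y_V$ be independent i.i.d. samples from a distribution $\mu$ on the unit ball of $\mathbb R^q$, with $q\ge2$. Then $\mathbb E[C]\le12Gn_T^{-1/q}$. If $\mu$ is supported on $k$ points, then $\mathbb E[C]\le Gk/n_T$. If $\mu$ is uniform on the ball, then $\mathbb E[W]\ge\frac23Gn_V^{-1/q}$.*

With the validation size fixed, more training data drives $\mathbb E[C]$ to zero, while $\mathbb E[W]$ can stay bounded away from zero. This concerns termination only. For the population gradient at $x_\tau$, the argument behind (2) gives the bound $a+Gd_1(\mu,\mu_V)$, which still depends on the validation sample.

## 8 DISCUSSION

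Two distances control early stopping of constant step-size SGD with a bounded validation function. The Chamfer distance decides whether termination is guaranteed, and the Wasserstein distance decides whether it is guaranteed to be fast. Between them, a successful test can be the result of an atypical run of samples, long after training has settled.

Our lower bounds choose the loss after the datasets, so they describe the best guarantees available from the stated assumptions. A particular model may stop much sooner. We have not closed the gap between $B$ and $B'$ at fixed $L$, optimized the dependence on $m$, or treated the boundary $a=W$ in Propositions 11(b) and 13.

## REFERENCES

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- L. Aolaritei and M. I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123, 2025.
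- S. Asmussen and H. Albrecher. *Ruin Probabilities*, 2nd ed. World Scientific, 2010.
- W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. arXiv:2503.16398, 2025.
- S. Baghal, C. Paquette and S. A. Vavasis. A termination criterion for stochastic gradient descent for binary classification. arXiv:2003.10312, 2020.
- S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.
- T. Flynn, K. M. Yu, A. Malik, N. D'Imperio and S. Yoo. Bounding the expected run-time of nonconvex optimization with early stopping. arXiv:2002.08856, 2020.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
- B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
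- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
- B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.
- G. P. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature* 402, 1999.
- M. Loog. Nearest neighbor-based importance weighting. *IEEE MLSP*, 2012.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

# Appendix

## A Preliminaries

We use the Gibbs variational formula: for every function $\phi$ on $Y_T$,
$$\log\mu_T(e^\phi)=\max_\nu\{\nu(\phi)-H(\nu)\}. \tag{7}$$

### Proof of Lemma 4

The restrictions to $Y_T\cup Y_V$ of the potentials at level $a$ form a compact convex set. The function $\theta\nu(g)-H(\nu)$ is continuous, affine in $g$ and concave in $\nu$. By (7), the minimax theorem and (3),
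$$\min_g\log\mu_T(e^{\theta g})=\max_\nu\{\theta(a-w(\nu))-H(\nu)\}. \tag{8}$$

Let $0<\theta<\theta_*$. If $w(\nu)<a$, the expression in braces is negative by Definition 3. If $w(\nu)\ge a$, it is nonpositive, and equality would force $\nu=\mu_T$ and $W=a$. So the maximum is negative. Conversely, if the maximum is $-\delta<0$, then every ratio in Definition 3 is at least $\theta+\delta/a$, and $\theta<\theta_*$.

On the compact set $\{w\le a\}$, which excludes $\mu_T$, the function $H$ is continuous and positive. The ratio therefore tends to infinity as $w(\nu)\uparrow a$, and its infimum is attained.

Taking $\nu=\nu_*$ gives the upper bound on $\theta_*$. For an optimal potential, Hoeffding's lemma gives $\log\mu_T(e^{\theta g})\le\theta(a-W)+\theta^2\sigma^2/8$, which yields the lower bound. ∎

## B Analysis of Biased SGD

**Lemma 15.** *Under Assumption 1, with $\eta_t\le\eta$ and (5), there are $\mathcal F_{t-1}$-measurable functions $\phi_t:Y_T\to\mathbb R$ such that*
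$$f_V(x_t)-f_V(x_{t+1})\ge\frac{\eta_t}M\sum_{i=1}^M\phi_t(y_t^i),$$
*and $\nu(\phi_t)\ge\gamma$ on $\{\tau>t\}$.*

*Proof.* Put $s_t=\|\nabla f_V(x_t)\|$ and $\bar\sigma=\sigma+\beta$. By (2), the update direction has norm at most $s_t+\bar\sigma$. The first claim follows from the $L$-smoothness of $f_V$, with
$$\phi_t(y)=\langle\nabla f_V(x_t),\nabla_xf(y,x_t)\rangle-\beta s_t-\frac{L\eta}2(s_t+\bar\sigma)^2.$$
Again by (2), $\nu(\phi_t)\ge Q(s_t)$, where
$$Q(s)=s\big(s-w(\nu)-\beta\big)-\frac{L\eta}2(s+\bar\sigma)^2.$$
Condition (5) implies $a>w(\nu)+\beta$, $L\eta<1/2$ and $L\eta(a+\bar\sigma)<a/2$. Hence $Q$ is convex and $0\le Q'(a)\le2a$.

Smoothness also gives $s_{t+1}+\bar\sigma\ge(1-L\eta)(s_t+\bar\sigma)$. On $\{\tau>t\}$, the latest test failed and took place at most $m-1$ steps before $t$. Bernoulli's inequality then gives
$$s_t\ge a-(m-1)L\eta(a+\bar\sigma).$$
Consequently,
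$$Q(s_t)\ge Q(a)+Q'(a)(s_t-a)\ge Q(a)-2a(m-1)L\eta(a+\bar\sigma)\ge\gamma.\qquad∎$$

### Proof of Proposition 6

(a) By Lemma 15, on $\{\tau>t\}$ the conditional expected decrease of $f_V$ is at least $\underline\eta\gamma$. Summing over $t<n$ gives
$$\underline\eta\gamma\,(\mathbb E[\tau\wedge n]-1)\le f_V(x_1)-\inf f_V.$$
Let $n\to\infty$ and use monotone convergence.

(b) Define
$$\lambda=\frac{MH(\nu)}{\underline\eta\gamma}+\frac1B,\qquad Z_t=\exp\big(\lambda(\sup f_V-f_V(x_t))\big)\in[1,e^{\lambda B}].$$
On $\{\tau>t\}$, Lemma 15, independence of the samples and (7) give
$$\begin{aligned}
\mathbb E[Z_{t+1}\mid\mathcal F_{t-1}]&\ge Z_t\,\big[\mu_T(e^{\lambda\eta_t\phi_t/M})\big]^M\\
&\ge Z_t\exp\big(\lambda\eta_t\gamma-MH(\nu)\big)\\
&\ge Z_te^{\underline\eta\gamma/B}\ \ge\ Z_t+\underline\eta\gamma/B.
\end{aligned}$$
Summing over $t<n$ yields
$$\frac{\underline\eta\gamma}B(\mathbb E[\tau\wedge n]-1)\le\mathbb E[Z_{\tau\wedge n}]\le e^{\lambda B}.$$
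Let $n\to\infty$. ∎

### Proof of Proposition 7

The derivative (6) is bounded by $b+\sigma$ and vanishes outside a fixed interval, so $f$ is bounded. It is $G$-Lipschitz in $y$, and its Lipschitz constant in $x$ is at most $(b+\sigma)/r\le L$. Since $f_V'=b\chi_{[-\ell-r,2r]}$, the range of $f_V$ has length $b(\ell+4r)=B$.

Every step has length at most $r$. On $[r,2r]$ the update direction is $b+\Delta_t\ge0$, so the iterates never exceed $2r$. As $f_V'=b>a$ on $[-\ell-r,2r]$, stopping requires a visit below $-\ell-r$.

Let $I=[-\ell-r,0]$. Let $E_t$ be the event that $x_t\in[-r,0]$ and that the first exit from $I$ after time $t$ is to the left. For $u\ge t$, put $S_u=\exp(-M\theta x_u/\eta_t)$. If $x_u\in I$, then $\partial_xf(y,x_u)=g(y)$, and so
$$\mathbb E[S_{u+1}\mid\mathcal F_{u-1}]\le S_u\,\big[\mu_T(e^{(\eta_u/\eta_t)\theta(g+\beta)})\big]^M\le S_u.$$
The last step uses Jensen's inequality and $\eta_u\le\eta_t$. Thus $S_u$, stopped on leaving $I$, is a nonnegative supermartingale. Its maximal inequality gives
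$$\mathbb P(E_t\mid\mathcal F_{t-1})\le e^{-M\theta\ell/\eta_t}. \tag{9}$$

Suppose that the iterates go below $-\ell-r$. Let $t$ be the last time with $x_t\ge-r$ before the first such visit. Steps have length at most $r$, so $x_t\le0$ and $E_t$ occurs. Hence $\{\tau\le n\}\subseteq\bigcup_{t<n}E_t$, and (9) completes the proof. ∎

### Proof of Theorem 8

For use in Proposition 12, we treat (i)–(iii) with any fixed $M$ and errors $\|\Delta_t\|\le R\eta$, where $R$ does not depend on $\eta$ or on the loss. SGD is the case $M=1$, $R=0$.

*Upper bounds.* Apply Proposition 6 with $\beta=R\eta$ and $\underline\eta=\eta$. Then
$$\gamma=a(a-w(\nu))-\mathcal O(\eta),$$
uniformly in $\nu$.

For (i), use part (a) with $\nu=\mu_T$. For (iii), use part (b) with a minimizer in Definition 3. The exponent is then $M\theta_*B/(a\eta)+\mathcal O(1)$.

For (ii), take $\nu=(1-p)\mu_T+p\nu_*$. Convexity of $w$ gives $w(\nu)\le W-p(W-C)$, while
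$$H(\nu)\le\chi^2(\nu\,\|\,\mu_T)=p^2\chi^2(\nu_*\,\|\,\mu_T)\le p^2n_T.$$
Choose $p=K_0\eta$, with the constant $K_0$ large enough that $\gamma\ge\eta$ for all small $\eta$. Part (b) gives
$$\mathbb E[\tau]\le1+eB\eta^{-2}\exp(MBK_0^2n_T).$$

*Lower bound in (iii).* Fix $\theta\in(0,\theta_*)$. By Lemma 4, some potential $g_0$ at level $a$ has $\mu_T(e^{\theta g_0})<1$. For small $\beta>0$, set $b=a+\beta$ and $g=g_0+\beta$. Then $\ell>0$ and $\mu_T(e^{\theta(g+\beta)})\le1$.

If $\eta\le1/L$ and $R\eta\le\beta$, Proposition 7 gives $\mathbb P(\tau>u)\ge1-ue^{-M\theta\ell/\eta}$ for all real $u\ge0$. Integrating over $0\le u\le e^{M\theta\ell/\eta}$ gives
$$\mathbb E[\tau]\ge\tfrac12e^{M\theta\ell/\eta}.$$
As $\beta\downarrow0$, we have $\ell\to B'/a$. When $R=0$, we can let $\beta\downarrow0$ and then $\theta\uparrow\theta_*$ at fixed $\eta$, which proves the stated bound. For general $R$, we first let $\eta\to0$, and obtain the lower exponent $M\theta_*B'/a$.

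*Lower bounds in (i) and (ii).* Use the loss (6), built with $\beta=0$ and an optimal potential. Until the iterates leave $I=[-\ell-r,0]$, all tests fail and
$$\big|x_{t+1}-x_1+\eta t(b-W)+\eta N_t\big|\le R\eta^2t.$$
Here $N_t$ is the centered random walk with increments $\frac1M\sum_ig(y_t^i)-\mu_T(g)$. Kolmogorov's inequality gives
$$\mathbb P\Big(\max_{t\le n}\eta|N_t|>u\Big)\le n\eta^2\sigma^2/u^2. \tag{10}$$

For (i), fix $b>a$ close to $a$, fix $\delta\in(0,1)$, and start at $x_1=-r$. By (10), with probability tending to one the iterates stay in $I$ for $\lfloor(1-\delta)\ell/(\eta(b-W))\rfloor$ steps. Let $\eta\to0$, and then $\delta\downarrow0$ and $b\downarrow a$.

For (ii), take $b=a+\eta$ and start at the midpoint of $I$. Then $\ell\to B'/a>0$. During $\lfloor c/\eta^2\rfloor$ steps, the drift and the errors move the iterate by at most $c(1+R)$. By (10), the noise exceeds $\ell/4$ with probability at most $16c\sigma^2/\ell^2$. For a small constant $c>0$, the iterates therefore remain in $I$ throughout with probability at least $1/2$.

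*Part (iv).* Here $\sigma\ge C\ge a>0$. Put $r=(a+\sigma)/L$, and define $f(y,0)=0$ and
$$\partial_xf(y,x)=a\Big(1-\frac{|x-r|}r\Big)_++\frac aC\min\{G\operatorname{dist}(y,Y_T),\sigma\}\,\chi_{[0,r]}(x).$$
This loss is bounded. Its derivative is $L$-Lipschitz in $x$, and is $G$-Lipschitz in $y$ because $a\le C$. The range of $f_V$ has length $3ar<B$.

The second term vanishes on $Y_T$. Starting at $x_1=r$, we get $x_{t+1}=(1-\eta a/r)x_t\in(0,r]$ for all $t$, since $\eta a/r<1$. Hence $f_V'(x_t)=a+ax_t/r>a$ for all $t$. ∎

### Proof of Corollary 9

Apply Proposition 6(a) with $\nu=\nu_*$ and $\beta=0$, for which $\gamma=a(a-C)/2$. For the last assertion, use the example from Theorem 8(iv). All its training losses coincide, so the sampling law has no effect. ∎

### Proof of Corollary 10

(a) Let $\nu$ be a minimizer in Definition 3, and consider the test times $t_j=1+m2^j$. Restart the process at $t_j$, and hold the step-size constant after $t_{j+1}$. This does not affect whether it stops by time $t_{j+1}$.

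For large $j$, Proposition 6(b) applies with $\underline\eta=\eta_{t_{j+1}}$, $\eta=\eta_{t_j}$, and $\gamma=\gamma_j\to a(a-w(\nu))$. Its bound is uniform in the starting point. Markov's inequality gives
$$\mathbb P(\tau>t_{j+1})\le\frac{eB}{m2^j\eta_{t_{j+1}}\gamma_j}\exp\Big(\frac{BH(\nu)}{\eta_{t_{j+1}}\gamma_j}\Big)\,\mathbb P(\tau>t_j).$$
By hypothesis, the factor multiplying $\mathbb P(\tau>t_j)$ is $\mathcal O(j2^{-\delta j})$ for some $\delta>0$. It is eventually below $1/4$, so $\sum_jt_{j+1}\mathbb P(\tau>t_j)<\infty$.

(b) As in the proof of Theorem 8(iii), choose the loss (6) with $\beta>0$, $\mu_T(e^{\theta(g+\beta)})\le1$ and $\theta\ell>\limsup\eta_t\log t$. Start at $0$, and choose $t_0$ such that $\sum_{t\ge t_0}e^{-\theta\ell/\eta_t}\le1/2$.

Some training point $y$ has $g(y)<0$. With positive probability, all samples before $t_0$ equal $y$. On that event $x_t\ge-r$ for $t\le t_0$, because steps from $[-r,0]$ go to the right and every step has length at most $r$. Stopping then requires some $E_t$ with $t\ge t_0$. By (9), this has conditional probability at most $1/2$. ∎

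## C Analysis of Unbounded Losses

### Proof of Proposition 11

(a) Take $\nu=\nu_*$, $\beta=0$, and $\eta$ small enough for (5). By Lemma 15, on $\{\tau>t\}$ some training point has $\phi_t(y)\ge\gamma$. It is drawn with probability at least $1/n_T$, and then $f_V$ falls by at least $\eta\gamma$. Since $f_V\ge f^*$, on $\{f_V(x_t)\le f^*+K\}$ we have
$$\mathbb P(\tau<\infty\mid\mathcal F_{t-1})\ge n_T^{-1-K/(\eta\gamma)}.$$
By Lévy's zero–one law, the left side tends to zero almost surely on $\{\tau=\infty\}$. On that event, for each integer $K$, the inequality $f_V(x_t)\le f^*+K$ therefore holds only finitely often.

(b) If $\mu_T$ is a point mass, then $C=W$ and the example from Theorem 8(iv) applies. Otherwise fix distinct training points $y_+$ and $y_-$.

*Step 1: an auxiliary loss.* Choose $\lambda\in(0,1)$ and $b$ with $a<b<\lambda W$. Let $g=b+\lambda(g_0-b)$, where $g_0$ is an optimal potential at level $b$. Then $g$ is $\lambda G$-Lipschitz, $|g|\le K:=b+\sigma$, $\mu_V(g)=b$ and $\mu_T(g)<0$. Fix $\theta>0$ with $\mu_T(e^{\theta g})\le1$.

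For sufficiently small $\kappa\in(0,K]$, there is a $(1-\lambda)G$-Lipschitz function $\xi:\mathbb R^q\to[-\kappa,\kappa]$ with $\xi(y_\pm)=\pm\kappa$. Write the parameter as $(u,z)$, and set
$$\begin{aligned}
f_1(y,u)&=\int_0^u\big[b+(g(y)-b)\min\{1,(1-v)_+\}\big]\,dv,\\
f_2(y,z)&=\frac\kappa4(z+\sin2z)+\xi(y)\sin z.
\end{aligned}$$
Run SGD on $f_1+f_2$ from $(0,\pi/2)$, with $\eta\le1/(16K)$. The validation derivative in $u$ equals $b>a$ everywhere. This loss need not be bounded below, which we correct in Step 4.

*Step 2: the coordinate $z$ advances.* We have
$$\partial_zf_2=\kappa(\cos^2z-\tfrac14)+\xi(y)\cos z.$$
Its absolute value is at most $2\kappa$, so steps in $z$ have length at most $1/8$. Let $\zeta_j=\pi/2+j\pi$. Within distance $1/8$ of $\zeta_j$, the derivative is at most $\kappa(\frac1{64}-\frac14+\frac18)<0$ for every $y$. Hence once $z_t\ge\zeta_j$, this remains true forever.

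At every $z$, one of $y_\pm$ gives the derivative $\kappa(\cos^2z-|\cos z|-\frac14)\le-\kappa/4$. Put $N=\lceil4\pi/(\kappa\eta)\rceil$. From any state, $z$ gains at least $\pi$ in the next $N$ steps with probability at least $n_T^{-N}$. The first time $\tau_j$ at which $z_t\ge\zeta_j$ therefore satisfies
$$\mathbb E[\tau_j-1]\le jNn_T^N.$$
Also $\tau_0=1$, and $\tau_j\to\infty$ because the steps are bounded.

*Step 3: confinement.* Let
$$\alpha=\frac\kappa{4K},\qquad\ell_0=\frac{5\pi\log n_T}{\kappa\theta},\qquad\Omega=\{(u,z):z\ge0,\ u\ge-1-\ell_0-\alpha z\}.$$
Steps in $u$ have length at most $1$, and $\partial_uf_1=g$ for $u\le0$. The proof of (9) thus applies to $u_t$ with $r=1$ and any $\ell>0$. Write $E_t(\ell)$ for the corresponding event.

If the iterate lies outside $\Omega$ at a time in $[\tau_j,\tau_{j+1})$, then $u<-1-\ell_0-\alpha\pi j$ at that time. So $E_t(\ell_0+\alpha\pi j)$ occurs for some $t<\tau_{j+1}$. Since $\{t<\tau_{j+1}\}\in\mathcal F_{t-1}$, summing (9) over $t$ and $j$ gives
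$$\mathbb P(\text{the iterates ever leave }\Omega)\le Nn_T^Ne^{-\theta\ell_0/\eta}\sum_{j\ge0}(j+1)e^{-\theta\alpha\pi j/\eta}.$$
The series stays bounded as $\eta\to0$. Its prefactor is at most $Nn_T^{1-\pi/(\kappa\eta)}$, which tends to zero.

*Step 4: bounding the loss below.* Let $h(v)=\int_0^v\min\{1,s_+\}\,ds$, so that $h(v)\ge(v-\frac12)_+$. Define
$$U=u+h(-u-1-\ell_0-\alpha z),\qquad Z=z+h(-z),$$
$$f(y,(u,z))=f_1(y,U)+f_2(y,Z).$$
The gradients of $U$ and $Z$ are Lipschitz and have norm at most $1$. Hence
$$\nabla f=\partial_uf_1(y,U)\,\nabla U+\partial_zf_2(y,Z)\,\nabla Z$$
is $G$-Lipschitz in $y$. Each factor is bounded and Lipschitz in $(u,z)$, uniformly in $y$, so $\nabla f$ is Lipschitz in $(u,z)$.

We have $U\ge-\frac32-\ell_0-\alpha z$ and $Z\ge z_+-\frac12$. Moreover,
$$f_1(y,U)\ge-K\big(1+(-U)_+\big),\qquad f_2(y,Z)\ge\frac\kappa4(Z-5).$$
Since $K\alpha=\kappa/4$, the terms in $z_+$ cancel and $f$ is bounded below.

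On $\Omega$, the gradient of $f$ equals that of the auxiliary loss. Step 3 therefore shows that $\mathbb P(\tau=\infty)\to1$. Finally, replace $f(y,x)$ by $cf(y,x/c)$ and scale the initial point by $c$. This preserves $G$ and the gradient norms, and divides both the smoothness constant and the effective step-size by $c$. A large $c$ gives the prescribed $L$. ∎

## D Analysis of Decentralized SGD

### Proof of Proposition 12

Let $D_t$ be the matrix with rows $x_t^i-\bar x_t$, and let $V_t$ have rows $\nabla_xf(y_t^i,x_t^i)-\nabla f_V(\bar x_t)$. Then $D_1=0$ and
$$D_{t+1}=(A-J)D_t-\eta(I-J)V_t,$$
where $I$ is the identity matrix. By (2) and smoothness, $\|V_t\|_F\le\sigma\sqrt M+L\|D_t\|_F$. Hence
$$\|D_{t+1}\|_F\le(\sqrt\rho+L\eta)\|D_t\|_F+\eta\sigma\sqrt M.$$
For $L\eta\le(1-\sqrt\rho)/2$, induction gives $\|D_t\|_F\le2\eta\sigma\sqrt M/(1-\sqrt\rho)$. The average $\bar x_t$ therefore follows (4) with
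$$\|\Delta_t\|\le\frac{L\|D_t\|_F}{\sqrt M}\le\frac{2L\sigma}{1-\sqrt\rho}\,\eta.$$
This case was treated in the proof of Theorem 8(i)–(iii). In the example for (iv), all workers remain equal and follow the SGD trajectory. ∎

## E Analysis of SVRG and Reshuffling

### Proof of Proposition 13

(a) Consider an epoch starting at $x$, with $s=\|\nabla f_V(x)\|>a$, and let $mL\eta\le1/2$. For either method, the direction at $x_t$ differs by at most $L\|x_t-x\|$ from the direction obtained by replacing $x_t$ with $x$. The latter directions have norm at most $s+\sigma$, and their average over the epoch is $\nabla f_T(x)$.

By induction, every direction has norm at most $2(s+\sigma)$, and $\|x_t-x\|\le2m\eta(s+\sigma)$ throughout the epoch. The total displacement is thus $-m\eta(\nabla f_T(x)+e)$, with $\|e\|\le2mL\eta(s+\sigma)$. By smoothness and (2), $f_V$ decreases by at least
$$m\eta\,s^2\Big[1-\frac Ws-4mL\eta\Big(1+\frac\sigma s\Big)^2\Big].$$
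The bracket increases with $s$. For small $\eta$, the decrease is therefore at least $m\eta\,a(a-W)/2$. Since $f_V\ge f^*$, we get $\tau=\mathcal O(1/\eta)$.

(b) Use the loss (6) with $\beta=0$ and an optimal potential at a level $b\in(a,W)$, close enough to $a$ that $\ell>0$. Start at $0$. Each epoch stays within $\delta=3m\eta(b+\sigma)$ of its starting point. Suppose that $3\delta\le r$.

An epoch starting in $[-2\delta,-\delta)$ stays where $\partial_xf=g$, so its displacement is exactly $m\eta(W-b)>0$. An epoch starting in $(r+\delta,r+2\delta]$ stays where $\partial_xf=b$, so its displacement is $-m\eta b<0$. By induction, every epoch starts in $[-2\delta,r+2\delta]$, where $f_V'=b>a$. ∎

## F Analysis of Random Datasets

### Proof of Proposition 14

We use a standard nearest-neighbor estimate (Shalev-Shwartz and Ben-David, 2014, Chapter 19). Partition the support into $N$ cells of diameter at most $u$, with masses $p_i$. For an independent $y\sim\mu$,
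$$\mathbb P(\operatorname{dist}(y,Y_T)>u)\le\sum_ip_i(1-p_i)^{n_T}\le\frac N{en_T}.$$
The distance is at most $2$, and for $u\le2$ we may take $N\le(6/u)^q$. Therefore
$$\mathbb E[C]\le G\int_0^\infty\min\{1,(6/u)^q/n_T\}\,du\le12Gn_T^{-1/q}.$$
For a support of $k$ points, take $N=k$ and integrate over $[0,2]$.

Finally, the test function $\operatorname{dist}(\cdot,Y_V)$ gives $W\ge G\,\mu_T(\operatorname{dist}(\cdot,Y_V))$. For the uniform distribution, $\mathbb P(\operatorname{dist}(y,Y_V)>u)\ge1-n_Vu^q$. Integrating over $[0,n_V^{-1/q}]$ yields
$$\mathbb E[W]\ge\frac q{q+1}\,Gn_V^{-1/q}\ge\frac23Gn_V^{-1/q}.\qquad∎$$
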